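\documentclass[11pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb,times}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\title{On Splitting Point Sets in High Dimensions:\\
Approximate Ham-Sandwich Cuts in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A collection of hyperplanes \emph{halves} point sets $P_1,\ldots,P_m$ in $\R^d$ if no cell of its arrangement contains more than half of any $P_i$. By the Ham-Sandwich theorem $\ceil{m/d}$ hyperplanes are enough. This does not give an efficient algorithm, since even approximate Ham-Sandwich cuts are PPA-hard to find. The approximation algorithms of Har-Peled and Jones \cite{HJ18} and of Chekuri, Quanrud and Zhang \cite{CQZ19} take time exponential in $d$. We ask how many hyperplanes an algorithm needs if it must run in polynomial time in every dimension.

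We show that $O(\ceil{m/d})$ suffice, which is optimal. Our main result is a randomized polynomial-time algorithm that, whenever $d\ge Cm/\eps^{12}$, finds a \emph{single} hyperplane with at most a $(1/2+\eps)$ fraction of every $P_i$ on either side. It rests on an algorithmic local lemma for Lipschitz functions of a Gaussian vector, in which a spectral condition replaces the dependency graph. We also show that the minimum number of halving hyperplanes is hard to approximate within $m^{1-\gamma}$ for every $\gamma>0$, which answers a question from \cite{CQZ19} in the negative.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The Ham-Sandwich theorem is a basic result in discrete geometry. It says that for any $d$ finite point sets in $\R^d$ there is a hyperplane such that each of its two open halfspaces contains at most half of every set. More generally, a hyperplane \emph{$\eps$-bisects} a set $P$ if each open halfspace contains at most $(1/2+\eps)|P|$ points of $P$. When there are more sets than dimensions, several hyperplanes may be needed. A collection of hyperplanes \emph{$\mu$-splits} $P_1,\ldots,P_m$ if every open cell of its arrangement contains at most $\mu|P_i|$ points of $P_i$, for each $i$. \emph{Halving} is the case $\mu=1/2$. Throughout, the sets are non-empty, the points have rational coordinates, $n=\sum_i|P_i|$, and $d$ is part of the input. We do not assume general position.

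\paragraph{Splitting point sets:}
Har-Peled and Jones \cite{HJ18} studied the problem of splitting with the fewest hyperplanes, and obtained an $O(\log(mn))$-approximation by treating it as a submodular covering problem. Chekuri, Quanrud and Zhang \cite{CQZ19} (see also \cite{CIQ22}) obtained a bicriteria $O(\log m)$-approximation, in which a cell may keep a constant fraction of a set that is larger than one half. Both algorithms enumerate about $n^d$ candidate hyperplanes, and \cite{CQZ19} asks whether the running time can be made polynomial in $n$, $m$ and $d$. In the plane, Har-Peled and Zheng \cite{HZ23} find a halving collection of roughly $\opt^{3/2}$ lines. As noted in \cite{CQZ19}, applying the Ham-Sandwich theorem to $d$ sets at a time gives $\opt\le\ceil{m/d}$, but not an efficient algorithm.

\paragraph{Computing Ham-Sandwich cuts:}
Finding a Ham-Sandwich cut is PPA-complete \cite{FG19}. Deligkas, Fearnley, Hollender and Melissourgos \cite{DFHM22} showed that this remains true for $\eps$-bisection with a small constant $\eps$, even when $m$ sets are given in dimension $m+m^{1-\gamma}$ for a constant $\gamma>0$. Two positive results are closest to ours. Alon and Graur \cite{AG21} approximately split a necklace with $m$ colors using $O(m\log(1/\eps))$ cuts. This is $\eps$-bisection in dimension $O(m\log(1/\eps))$ for points on the moment curve, and it relies on the linear order of such points. For arbitrary points, Agarwal, Matou\v{s}ek and Sharir \cite{AMS13} pass a hyperplane through one random point from each of $d$ sets. With constant probability, \emph{half} of the sets then have at most $7/8$ of their points on either side. Repeating this on the sets that are missed gives a halving collection of size $O(m/d+\log d)$. We know of no better bound in the literature for a polynomial-time algorithm.

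\paragraph{Sparsity and the local lemma:}
A logarithm of this kind is the usual price of satisfying many constraints by independent trials. It can often be avoided in sparse systems, where each variable influences few constraints. Two standard ways are to repair the violated constraints, as \cite{CQZ19} does for covering problems, or to resample their variables, as in the algorithmic Lov\'asz local lemma \cite{Mos09,MT10}. Neither applies directly to a hyperplane. In general every coordinate of its normal influences every point set, and moving it to repair one set disturbs all the others.

\subsection{Motivation and contributions}

Our starting point is the bound $\ceil{m/d}$. Does insisting on polynomial time cost more than a constant factor in the number of hyperplanes? In particular, can $d$ sets in $\R^d$ be halved efficiently by $O(1)$ hyperplanes? We obtain the following results.

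\begin{itemize}
\item If $d\ge Cm/\eps^{12}$, where $C$ is an absolute constant, then one hyperplane that $\eps$-bisects all $m$ sets can be found in expected polynomial time (Theorem~\ref{thm:ham}). Thus, for fixed $\eps$, the hardness in \cite{DFHM22} disappears once there are a constant number of dimensions per set.

\item One can $\mu$-split $m$ sets with $O(m/(\mu d)+\log(1/\mu))$ hyperplanes in expected polynomial time (Theorem~\ref{thm:split}). Up to a constant factor, this many are needed in the worst case regardless of running time. In particular $O(1)$ hyperplanes halve $d$ sets, and two halve $\Omega(d)$ sets.

\item Both results follow from a local lemma for a Gaussian vector (Theorem~\ref{thm:lll}). Each constraint may depend on all coordinates. Its sensitivity is described by a positive semidefinite matrix, and the sparsity assumption is a bound on the norm of the sum of these matrices.

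\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates $\opt$ within $m^{1-\gamma}$, even in the bicriteria sense (Theorem~\ref{thm:hard}). So the guarantee of \cite{CQZ19} cannot be obtained in time polynomial in $d$.
\end{itemize}

We borrow several ideas. The geometric preprocessing is Forster's transform \cite{For02}, in the algorithmic form of \cite{DKT21}; it has also been used to compute centerpoints \cite{Che24}. The plan of resampling violated constraints, and showing that a long run has too short a description, is Moser's \cite{Mos09}. We carry it out with relative entropy, in the way Russo and Zou \cite{RZ16} bound the bias caused by adaptive choices. The new ingredient is a way to keep track of which constraints need attention without a dependency graph. We have not tried to optimize the constants or the exponent of $\eps$.

\section{Background}
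\label{sec:prelim}

We write $\|x\|$ for the Euclidean norm. For a positive semidefinite matrix $M$ we write $\|x\|_M=\sqrt{x^\top Mx}$. The notation $M\preceq M'$ means that $M'-M$ is positive semidefinite.

\paragraph{Radial isotropic position:}
We use the following result of Diakonikolas, Kane and Tzamos. It is stated there for sets of integer vectors. The version below follows by replacing the vectors with distinct positive multiples.

\begin{lemma}[{\cite[Theorem 1.4]{DKT21}}]
\label{lem:forster}
Given a non-empty finite multiset $\cX$ of non-zero rational vectors in $\R^D$, one can compute in polynomial time a subspace $V\ne\{0\}$ with $|\cX\cap V|\ge\frac{\dim V}{D}|\cX|$, and an invertible linear map $A:V\to V$, such that all eigenvalues on $V$ of
$$\frac{1}{|\cX\cap V|}\sum_{x\in\cX\cap V}\frac{(Ax)(Ax)^\top}{\|Ax\|^2}$$
lie between $1/(2\dim V)$ and $2/\dim V$.
\end{lemma}

\paragraph{Concentration and relative entropy:}
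The next two facts are standard. We write $\KL(\cP\|\cQ)$ for the relative entropy, with natural logarithms.

\begin{lemma}[see \cite{BLM13}]
\label{lem:gauss}
If $g$ is a standard Gaussian vector and $f$ is $\lambda$-Lipschitz, then for all $\theta\in\R$,
$$\E[e^{\theta(f(g)-\E[f(g)])}]\le e^{\theta^2\lambda^2/2}.$$
\end{lemma}

\begin{lemma}[see \cite{BLM13}]
\label{lem:dv}
Let $\cP,\cQ$ be probability measures on the same space, and let $W$ be a random variable that is bounded below $\cP$-almost surely. Then $\E_{\cP}[W]\le\KL(\cP\|\cQ)+\ln\E_{\cQ}[e^W]$.
\end{lemma}

\paragraph{Martingales with Gaussian increments:}
We also need a maximal inequality that does not depend on the dimension.

\begin{lemma}
\label{lem:maximal}
Let $x_0=0,x_1,x_2,\ldots$ be an adapted process in $\R^d$. Suppose that, conditioned on the past, $x_u-x_{u-1}$ is a centered Gaussian whose covariance is determined by the past and has trace $v_u$. Then for all $b,\lambda>0$,
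$$\Pr[\,\exists u:\ v_1+\cdots+v_u\le b \text{ and } \|x_u\|\ge\lambda\,]\le 3b^2/\lambda^4.$$
\end{lemma}
\begin{proof}
Since $v_u$ is known in advance, we may stop the process just before $r_u=b-v_1-\cdots-v_u$ becomes negative. If $\xi$ is a centered Gaussian with covariance $\Sigma$ of trace $v$, then
$$\E\|x+\xi\|^4=\|x\|^4+4x^\top\Sigma x+2v\|x\|^2+v^2+2\,\tr(\Sigma^2)\le\|x\|^4+6v\|x\|^2+3v^2,$$
and $\E\|x+\xi\|^2=\|x\|^2+v$. Hence $\|x_u\|^4+6r_u\|x_u\|^2+3r_u^2$ is a non-negative supermartingale. It starts at $3b^2$, so it reaches $\lambda^4$ with probability at most $3b^2/\lambda^4$.
\end{proof}

\section{A local lemma under spectral sparsity}
\label{sec:lll}

In this section we are given positive semidefinite $d\times d$ matrices $M_1,\ldots,M_m$ and functions $f_1,\ldots,f_m:\R^d\to\R$. We abbreviate $\|x\|_{M_j}$ to $\|x\|_j$. We call the system \emph{$k$-spread} if
\begin{enumerate}
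\item[(i)] $\tr(M_j)\le1$ for each $j$, and $\sum_jM_j\preceq\frac1kI$;
\item[(ii)] $|f_j(x)-f_j(x')|\le\|x-x'\|_j$ for each $j$ and all $x,x'$;
\item[(iii)] $\E[f_j(g)]\le0$ for each $j$, where $g$ is a standard Gaussian vector.
\end{enumerate}

\begin{theorem}
\label{thm:lll}
There is an absolute constant $C_0$ such that the following holds for all $\eps\in(0,1)$ and $k\ge C_0/\eps^6$. For every $k$-spread system there is a vector $h$ with $f_j(h)\le\eps$ for $1\le j\le m$. If $\eps$ and the $M_j$ are rational and the $f_j$ can be evaluated in polynomial time, then a randomized algorithm finds such a rational $h$ with probability at least $1/2$, in time polynomial in the input size and $1/\eps$.
\end{theorem}

\begin{remark}
Each $f_j$ is $k^{-1/2}$-Lipschitz, so a Gaussian vector violates it with probability at most $e^{-\eps^2k/2}$. The union bound therefore needs $k$ of order $(\log m)/\eps^2$, whereas in the theorem $k$ does not depend on $m$. If each $M_j$ is $1/s$ times the projection onto some $s$ coordinates, then (i) says that each coordinate is used by at most $s/k$ constraints, and the classical local lemma applies. In our application the $M_j$ need not commute and may have full rank.
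\end{remark}

We first explain the idea. The algorithm maintains a vector $h$, and it \emph{visits} a constraint $j$ by partly resampling $h$ in the directions of $M_j$. If the schedule of visits were fixed in advance, $h$ would remain a standard Gaussian, and $\Omega(N)$ prescribed violations during $N$ visits would have probability $e^{-KN}$, for a constant $K$ that is large when $k$ is large. A long run is therefore unlikely if the schedule can be described with much less than $K$ bits per visit. The difficulty is that naming the next violated constraint takes $\log m$ bits.

To avoid this we write $h=X+Y$. The process $Y$ is a very noisy estimate of the accumulated drift of $h$. Revealing it costs little information, and once it is revealed, the constraints that it disturbs need not be named. The remainder $X$ is a martingale whose variance is determined by the schedule. Each constraint keeps a clock that measures this variance, and is revisited when the clock runs out. Only the rare occasions on which $X$ moves much faster than the clock predicts have to be reported.

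\paragraph{The algorithm:}
Fix a rational constant $c_0\in(0,1)$ with $1536\,c_0^2\sum_{\ell\ge1}\ell^92^{-\ell}\le1/8$, and set
$$\delta=\eps/7,\qquad\alpha=256/\delta^2,\qquad\kappa=2\alpha,\qquad\eta=c_0\delta^2,\qquad\rho_i=\frac{i}{i+1}\,\delta\quad(i\ge0).$$
We choose $C_0$ so that $k\ge C_0/\eps^6$ implies
\begin{equation}
\label{eq:k}
k\ge8(\alpha+2)\kappa/\eta.
\end{equation}
To test whether a number \emph{exceeds $[a,b]$} is to compare it with a fresh threshold drawn uniformly from $[a,b]$. A positive answer implies that the number is at least $a$, and a negative answer that it is at most $b$. The randomness of the thresholds will matter only for finite precision.

The \emph{label} of a non-empty interval $(c,c']\subset(0,1)$ is the dyadic rational of smallest denominator in it. It is unique. If its denominator is $2^\ell$, we call $\ell\ge1$ the \emph{level} of the interval and of the label.

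The algorithm draws a standard Gaussian $h_0$ and sets $Y_0=0$, $X_0=h_0$ and $S_1=[m]$. The set $S_t$ consists of the constraints visited in round $t$. To \emph{schedule} $j$ in round $t$ is to put it in $S_{t+1}$. Round $t=1,2,\ldots$ is as follows.

\begin{enumerate}
\item Let $\Gamma_t=\kappa\sum_{j\in S_t}M_j$ and $B_t=(2\Gamma_t-\Gamma_t^2)^{1/2}$. Draw independent standard Gaussians $\xi_t,\zeta_t$ and set
\begin{align*}
h_t&=(I-\Gamma_t)h_{t-1}+B_t\xi_t, & y_t&=\Gamma_t^{1/2}h_{t-1}+\sqrt{\alpha}\,\zeta_t,\\
Y_t&=Y_{t-1}-\Gamma_t^{1/2}y_t, & X_t&=h_t-Y_t.
\end{align*}
\item For each $j\in S_t$, record the time $\sigma_j=t$ and reset the clock $c_j=0$.
\begin{enumerate}
\item[(F)] If $f_j(h_t)$ exceeds $[\delta,2\delta]$, schedule $j$.
\end{enumerate}
\item For each $j\notin S_t$ with $\tr(M_j\Gamma_t)>0$, advance the clock $c_j$ from its value $c$ to $c'=c+(\alpha+2)\,\tr(M_j\Gamma_t)/\eta$.
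\begin{enumerate}
\item[(T)] If $c'\ge1$, schedule $j$.
\item[(X)] Otherwise let $\ell$ be the level of $(c,c']$. If $\|X_t-X_{\sigma_j}\|_j$ exceeds $[\rho_{2\ell-1},\rho_{2\ell}]$, schedule $j$.
\item[(Y)] If $j$ is still not scheduled and $\|Y_t-Y_{\sigma_j}\|_j$ exceeds $[2\delta,3\delta]$, schedule $j$.
\end{enumerate}
\item If $S_{t+1}=\emptyset$, stop and output $h_t$.
\end{enumerate}

By (i) and (\ref{eq:k}) we have $0\preceq\Gamma_t\preceq I$. Thus $B_t$ is well defined and commutes with $\Gamma_t$, and
\begin{equation}
\label{eq:B}
(I-\Gamma_t)^2+B_t^2=I,\qquad\Gamma_t\preceq B_t^2\preceq2\Gamma_t,\qquad\tr(\Gamma_t)\le\kappa|S_t|.
\end{equation}
The drift $-\Gamma_th_{t-1}$ cancels in $X$:
\begin{equation}
\label{eq:X}
X_t-X_{t-1}=B_t\xi_t+\sqrt\alpha\,\Gamma_t^{1/2}\zeta_t.
\end{equation}
Given the first $t-1$ rounds, this is a centered Gaussian with covariance at most $(\alpha+2)\Gamma_t$.

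\paragraph{Analysis assuming exact arithmetic:}
We fix in advance the uniform variables that define the thresholds. All bounds below hold for every such choice.

\begin{lemma}
\label{lem:correct}
If the algorithm stops in round $t$, then $f_j(h_t)\le6\delta$ for all $j$.
\end{lemma}
\begin{proof}
Let $\sigma$ be the last round in which $j$ was visited. Then $j$ was not scheduled in rounds $\sigma,\ldots,t$. In particular $f_j(h_\sigma)\le2\delta$. In a round $u$ with $\tr(M_j\Gamma_u)=0$, the matrix $M_j$ vanishes on the range of $\Gamma_u$, which contains the increments of $X$ and $Y$. Such a round changes neither $\|X-X_\sigma\|_j$ nor $\|Y-Y_\sigma\|_j$. In every other round after $\sigma$, tests (X) and (Y) were negative. Hence $\|X_t-X_\sigma\|_j\le\delta$ and $\|Y_t-Y_\sigma\|_j\le3\delta$, and the claim follows from (ii).
\end{proof}

It remains to bound the number of visits. Fix a horizon $\tau$. If the algorithm stops earlier, we let it continue with $S_t=\emptyset$. Let $N=\sum_{t\le\tau}|S_t|$, and let $N_F,N_T,N_X,N_Y$ count the schedulings by each of the four rules in rounds $1,\ldots,\tau-1$. Then
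\begin{equation}
\label{eq:N}
N=m+N_F+N_T+N_X+N_Y.
\end{equation}
Let $\Lambda\ge N_X$ be the sum of the levels of the schedulings counted by $N_X$. Each visit to $j$ begins a \emph{life} of $j$, which ends in the round in which $j$ is next scheduled. During one life the clock only increases, so each of the $2^{\ell-1}$ labels of level $\ell$ occurs at most once.

We first show that rules (T) and (X) account for few visits.

\begin{lemma}
\label{lem:TX}
$N_T\le N/8$ and $\E[\Lambda]\le\E[N]/8$.
\end{lemma}
\begin{proof}
By (i) and (\ref{eq:B}), $\sum_j\tr(M_j\Gamma_t)\le\tr(\Gamma_t)/k\le\kappa|S_t|/k$. By (\ref{eq:k}), all the clocks together advance by at most $|S_t|/8$ in round $t$. A life that ends by rule (T) uses at least one unit of advance. This proves the first claim.

For the second, condition on the history up to the end of a round $\sigma$ in which a life of $j$ begins. Fix a label $q$ of level $\ell$. Let $s$ be the first round of this life at whose end $c_j\ge q-2^{-\ell}$. This is a stopping time, and $s=\sigma$ if $q=2^{-\ell}$.

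Suppose that the life ends by rule (X) in a round $t$ whose interval $(c,c']$ has label $q$. The points $q\pm2^{-\ell}$ are multiples of $2^{1-\ell}$, so neither lies in $(c,c']$. Therefore $s<t$, and the clock advances by less than $2^{1-\ell}$ over rounds $s+1,\ldots,t$. If $s>\sigma$, the interval of round $s$ contains $q-2^{-\ell}$. Its level is then at most $\ell-1$, and its test (X) was negative. So in all cases $\|X_s-X_\sigma\|_j\le\rho_{2\ell-2}$, and
$$\|X_t-X_s\|_j\ge\rho_{2\ell-1}-\rho_{2\ell-2}\ge\frac{\delta}{4\ell^2}.$$

Consider the process $M_j^{1/2}(X_{s+u}-X_s)$ for $u\ge0$. By (\ref{eq:X}), during the life the trace of the covariance of each increment is at most $\eta$ times the advance of the clock. Lemma~\ref{lem:maximal} bounds the probability that the life ends by rule (X) with label $q$ by
$$3(2^{1-\ell}\eta)^2(4\ell^2/\delta)^4=3072\,c_0^2\,\ell^84^{-\ell}.$$
Multiplying by $\ell$ and summing over all labels, the expected contribution of this life to $\Lambda$ is at most $1536\,c_0^2\sum_\ell\ell^92^{-\ell}\le1/8$. Now sum over all pairs $(\sigma,j)$ with $\sigma\le\tau$, weighting each by $\Pr[j\in S_\sigma]$.
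\end{proof}

Next we bound the information that the schedule carries. Let $\omega=(h_0,\xi_1,\ldots,\xi_\tau)$. The \emph{transcript} $\Pi$ lists, in order, the vectors $y_t$ and the answers to tests (F) and (X) in rounds $1,\ldots,\tau-1$. By induction on the round, $\Pi$ determines $S_t$ and $\Gamma_t$ for $t\le\tau$. It also determines $Y_t$, the clocks, the levels and the outcomes of rules (T) and (Y) for $t<\tau$. Once $\Pi$ is fixed, the recursion in step 1 defines each $h_t$ as a linear function of $\omega$.

Let $\cP$ be the law of $(\omega,\Pi)$ in the algorithm. We compare it with a law $\cQ$ under which $\omega$ is again standard Gaussian, but $\Pi$ is generated \emph{independently of $\omega$}, as follows. Each $y_t$ is a centered Gaussian with covariance $\alpha I$. Each test (F) is answered by a fair coin. Each test (X) of level $\ell$ is answered positively with probability $4^{-\ell}$. Expectations without a subscript refer to $\cP$.

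\begin{lemma}
\label{lem:KL}
$\KL(\cP\|\cQ)\le4\E[N]+d/(2\alpha)$.
\end{lemma}
\begin{proof}
We use the chain rule, revealing $\omega$ first and then the entries of $\Pi$. The law of $\omega$ is the same under $\cP$ and $\cQ$.

Given $\omega$ and the earlier entries, $y_t$ is under $\cP$ a Gaussian with mean $\Gamma_t^{1/2}h_{t-1}$ and covariance $\alpha I$. It therefore contributes $\E[h_{t-1}^\top\Gamma_th_{t-1}]/(2\alpha)$. Since $\xi_t$ is independent of the first $t-1$ rounds, (\ref{eq:B}) gives
$$\E\|h_t\|^2=\E\big[\|h_{t-1}\|^2-\|B_th_{t-1}\|^2+\tr(B_t^2)\big]\le\E\big[\|h_{t-1}\|^2-h_{t-1}^\top\Gamma_th_{t-1}+2\kappa|S_t|\big].$$
Summing over $t$ shows that the $y_t$ contribute at most $(d+2\kappa\E[N])/(2\alpha)=d/(2\alpha)+2\E[N]$ in total.

Under $\cP$, each answer is determined by $\omega$ and the earlier entries. It contributes the expectation of $\ln(1/p)$, where $p$ is the probability that $\cQ$ gives to that answer. In one life, test (F) costs $\ln2$, and the negative answers to (X) cost at most
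$$\sum_{\ell\ge1}2^{\ell-1}\ln\frac1{1-4^{-\ell}}\le\sum_{\ell\ge1}2^{\ell-1}\cdot\frac43\cdot4^{-\ell}=\frac23.$$
The positive answers to (X) cost $\Lambda\ln4$ altogether. By Lemma~\ref{lem:TX} the answers contribute at most $(\ln2+\frac23+\frac18\ln4)\E[N]\le2\E[N]$.
\end{proof}

Finally we show that schedulings by rules (F) and (Y) would be very unlikely if the schedule were independent of $\omega$. Define $Z=Z(\omega,\Pi)$ as a sum over the schedulings counted by $N_F$ and $N_Y$.
\begin{itemize}
\item If $j$ is scheduled in round $t$ by rule (F), we add the term $f_j(h_t)$.
\item If $j$ is scheduled in round $t$ by rule (Y), in a life that began in round $\sigma$, we add the two terms $\ip{w}{h_t}$ and $-\ip{w}{h_\sigma}$, where $w=M_j(Y_t-Y_\sigma)/\|Y_t-Y_\sigma\|_j$.
\end{itemize}
The vector $w$ is determined by $\Pi$. By the Cauchy--Schwarz inequality, $|\ip wx|\le\|x\|_j$ for all $x$.

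\begin{lemma}
\label{lem:Z}
Under $\cP$ we have $Z\ge\delta(N_F+N_Y)$. On the other hand, $\E_{\cQ}[e^{16Z/\delta-4N}]\le1$.
\end{lemma}
\begin{proof}
Under $\cP$, a scheduling by rule (F) contributes at least $\delta$. At a scheduling by rule (Y), test (X) has just been negative, so the contribution is
$$\ip{w}{h_t-h_\sigma}=\|Y_t-Y_\sigma\|_j+\ip{w}{X_t-X_\sigma}\ge2\delta-\delta.$$
This proves the first claim.

For the second, fix $\Pi$. Under $\cQ$ the vector $\omega$ is still standard Gaussian. By the identity in (\ref{eq:B}), so is each $h_t$. Hence the linear terms of $Z$ have mean zero, and $\E_{\cQ}[Z\mid\Pi]\le0$ by (iii).

We now bound the Lipschitz constant of $Z$ as a function of $\omega$. Put $\xi_t'=-B_th_{t-1}+(I-\Gamma_t)\xi_t$. By (\ref{eq:B}) the map $(h_{t-1},\xi_t)\mapsto(h_t,\xi_t')$ is orthogonal. Telescoping gives $\sum_t\|\xi_t'\|^2\le\|\omega\|^2$ for every $\omega$. Moreover
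$$B_th_{t-1}=(I-\Gamma_t)\xi_t-\xi_t'\qquad\text{and}\qquad B_th_t=\xi_t-(I-\Gamma_t)\xi_t',$$
so each of these two vectors has squared norm at most $2\|\xi_t\|^2+2\|\xi'_t\|^2$. Since $\kappa\sum_{j\in S_t}\|x\|_j^2=x^\top\Gamma_tx\le\|B_tx\|^2$ for all $x$, we obtain
\begin{equation}
\label{eq:energy}
\sum_{t\le\tau}\ \sum_{j\in S_t}\big(\|h_{t-1}\|_j^2+\|h_t\|_j^2\big)\le\frac8\kappa\|\omega\|^2.
\end{equation}
The left side has $2N$ summands, one just before and one just after each visit.

A term $f_j(h_t)$ or $\ip w{h_t}$ of $Z$ is $1$-Lipschitz in $h_t$ with respect to $\|\cdot\|_j$. We assign it to the summand just before the visit to $j$ in round $t+1$. We assign a term $-\ip w{h_\sigma}$ to the summand just after the visit to $j$ in round $\sigma$. No summand is used twice, because each visit has at most one cause and each life ends at most once. The $h_t$ are linear in $\omega$, so we may apply (\ref{eq:energy}) to a difference $\omega-\omega'$. The Cauchy--Schwarz inequality then gives
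$$|Z(\omega,\Pi)-Z(\omega',\Pi)|\le\sqrt{2N}\sqrt{8/\kappa}\;\|\omega-\omega'\|.$$
By Lemma~\ref{lem:gauss} with $\theta=16/\delta$, and since $\kappa=512/\delta^2$,
$$\E_{\cQ}[e^{16Z/\delta}\mid\Pi]\le\exp\Big(\frac12\cdot\frac{256}{\delta^2}\cdot\frac{16N}{\kappa}\Big)=e^{4N}.$$
As $N$ is determined by $\Pi$, the claim follows.
\end{proof}

We can now bound the number of visits. By (\ref{eq:N}) and Lemma~\ref{lem:TX}, $\E[N_F+N_Y]\ge\frac34\E[N]-m$. Apply Lemma~\ref{lem:dv} to $W=16Z/\delta-4N$, which is at least $-4m\tau$ under $\cP$. With Lemmas~\ref{lem:KL} and~\ref{lem:Z} this gives
$$16\Big(\frac34\E[N]-m\Big)-4\E[N]\le\E[W]\le4\E[N]+\frac d{2\alpha}.$$
Since $\E[N]\le m\tau$ is finite, it follows that $\E[N]\le4m+d$. The bound does not depend on $\tau$, and every round makes at least one visit until the algorithm stops. So the expected number of rounds is at most $4m+d$. Together with Lemma~\ref{lem:correct} this proves that the required $h$ exists.

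\paragraph{Finite precision:}
Cut the run off after $4(4m+d)$ rounds. It finishes by then with probability at least $3/4$. The matrices $\Gamma_t$ and the clocks are rational, have polynomial size, and are computed exactly. Hence the levels are polynomially bounded, and each threshold comes from an interval of inverse polynomial length.

We simulate the run by computing the Gaussian samples, thresholds and matrix square roots to polynomially many bits. Except with exponentially small probability the samples are polynomially bounded. As long as the simulation has given the same answers as the exact run, its values of $h_t$, $X_t$ and $Y_t$ then have exponentially small error, because $I-\Gamma_t$ and $\Gamma_t^{1/2}$ have norm at most one. Each threshold is fresh and uniform, so the probability that a given test is the first to differ is exponentially small. Thus with probability at least $1/2$ the simulation ends with a rational vector within distance $\delta$ of the exact output. At that vector every $f_j$ is at most $7\delta=\eps$. This completes the proof of Theorem~\ref{thm:lll}.

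\section{Approximate Ham-Sandwich cuts}
\label{sec:ham}

We now prove the main result.

\begin{theorem}
\label{thm:ham}
There is an absolute constant $C$ and a randomized algorithm with the following guarantee. Given a rational $\eps\in(0,1/2)$ and point sets $P_1,\ldots,P_m$ in $\R^d$ with $d\ge Cm/\eps^{12}$, it outputs a hyperplane that $\eps$-bisects every $P_i$. Its expected running time is polynomial in the size of the input.
\end{theorem}

The plan is to transform the points so that the bisection constraints form an $\Omega(d/m)$-spread system. A subspace that contains too many points prevents this. We deal with such subspaces by placing them inside the hyperplane.

\begin{lemma}
\label{lem:position}
Given a finite multiset $\cX$ of non-zero rational vectors in $\R^{d+1}$, one can compute in polynomial time an integer $D\ge1$ and a surjective rational linear map $L:\R^{d+1}\to\R^D$ such that
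$$\sum_{x\in\cX:\,Lx\ne0}\frac{(Lx)(Lx)^\top}{\|Lx\|^2}\preceq\frac{2|\cX|}{d+1}\,I.$$
\end{lemma}
\begin{proof}
We maintain a proper subspace $W$ spanned by vectors of $\cX$, starting with $W=\{0\}$. Let $\pi:\R^{d+1}\to\R^D$ be a surjection with kernel $W$, and let $\cX'$ be the multiset of non-zero images of $\cX$. We compute $\pi$ afresh from input vectors each time, so its size stays polynomial. The invariant is $|\cX'|/D\le|\cX|/(d+1)$.

If $\cX'$ is empty, output $L=\pi$. Otherwise apply Lemma~\ref{lem:forster} to $\cX'$. If $V=\R^D$, output $L=A\pi$; the claimed bound follows from the invariant. If $V$ is a proper subspace, replace $W$ by $\pi^{-1}(V)$ and repeat. The lower bound on the eigenvalues shows that $\cX'\cap V$ spans $V$, so the new $W$ is spanned by vectors of $\cX$. The new dimension is $D-\dim V\ge1$, and at most $|\cX'|(D-\dim V)/D$ vectors have non-zero image. Thus the invariant is preserved, and there are at most $d$ repetitions.
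\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ham}]
Let $\cX$ contain $\ceil{n/|P_i|}$ copies of $(p,1)$ for each $i$ and each $p\in P_i$. Then $|\cX|\le2mn$. Compute $L$ by Lemma~\ref{lem:position}. Let $P_i'$ consist of the points $p\in P_i$ with $L(p,1)\ne0$, and for these points let $u_p=L(p,1)/\|L(p,1)\|$. The matrices
$$M_i=\frac1{|P_i|}\sum_{p\in P_i'}u_pu_p^\top$$
are rational and have trace at most $1$. Since $1/|P_i|\le\ceil{n/|P_i|}/n$, we have $\sum_iM_i\preceq\frac{4m}dI$.

Let $\phi(z)=\min\{\eps,\max\{0,z+\eps\}\}$. This function is non-negative and $1$-Lipschitz, and it equals $\eps$ for $z\ge0$. Its mean under a standard normal variable is at most $\eps/2+\eps^2/4$. For each $i$ define two functions on $\R^D$,
$$f_i^\pm(h)=\frac1{|P_i|}\sum_{p\in P_i'}\phi(\pm\ip h{u_p})-\frac\eps2-\frac{\eps^2}4.$$
By the Cauchy--Schwarz inequality they are $1$-Lipschitz with respect to $\|\cdot\|_{M_i}$. Their Gaussian means are at most zero because the $u_p$ are unit vectors. These $2m$ functions, with each $M_i$ used twice, form a $\frac d{8m}$-spread system.

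Take $C=512C_0$. Then Theorem~\ref{thm:lll} applies with accuracy $\eps^2/2$, and gives $h$ with $f_i^\pm(h)\le\eps^2/2$ for all $i$. For both signs,
\begin{equation}
\label{eq:count}
|\{p\in P_i':\pm\ip h{u_p}\ge0\}|\le\Big(\frac12+\frac{3\eps}4\Big)|P_i|.
\end{equation}
We may assume $h\ne0$. Indeed, if (\ref{eq:count}) holds for $h=0$, then it bounds $|P_i'|$ and so holds for every $h$.

Since $L$ is surjective, the affine function $a(x)=\ip h{L(x,1)}$ is not identically zero. It vanishes on $P_i\setminus P_i'$. By (\ref{eq:count}) it is positive on at most $(1/2+\eps)|P_i|$ points of $P_i$, and negative on at most that many. In particular it is not constant, and its zero set is the required hyperplane. The result can be checked exactly, so we repeat the algorithm of Theorem~\ref{thm:lll} until it succeeds.
\end{proof}

\subsection{Splitting with few hyperplanes}

With more than one hyperplane, the error $\eps$ can be absorbed.

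\begin{theorem}
\label{thm:split}
Given point sets $P_1,\ldots,P_m$ in $\R^d$ and $\mu\in(0,1/2]$, one can find in expected polynomial time a collection of $O(\frac m{\mu d}+\log\frac1\mu)$ hyperplanes that $\mu$-splits them. There is an absolute constant $c>0$ such that, for $\mu=1/2$ and $m\le cd$, the collection has at most two hyperplanes. For all $m$, $d$ and $\mu\in(0,1/2]$ there are instances that need $\Omega(\frac m{\mu d}+\log\frac1\mu)$ hyperplanes.
\end{theorem}
\begin{proof}
Let $b=\max\{1,\lfloor d/(6^{12}C)\rfloor\}=\Omega(d)$. Any $b$ sets can be $\frac16$-bisected by one hyperplane. This follows from Theorem~\ref{thm:ham}, or by taking a median if $b=1$.

We work in stages $r=1,\ldots,\ceil{\log_{3/2}(1/\mu)}$. Before stage $r$ every cell contains at most $(2/3)^{r-1}|P_i|$ points of $P_i$, for each $i$. Collect all intersections of a set $P_i$ with a cell that have more than $(2/3)^r|P_i|$ points. There are fewer than $m(3/2)^r$ of them, and they are found by grouping the points by their sign vectors. We $\frac16$-bisect them in batches of size $b$, which establishes the invariant for the next stage. The total number of hyperplanes is at most
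$$\sum_r\Big(1+\frac{m(3/2)^r}b\Big)=O\Big(\log\frac1\mu+\frac m{\mu d}\Big).$$
For $\mu=1/2$ there are two stages, with $m$ and at most $2m$ sets. If $2m\le b$, each uses at most one hyperplane.

For the lower bound let $s=\ceil{1/\mu}-1$, so that $1/(2\mu)\le s<1/\mu$. Take $ms$ balls with centers in general position, so small that no hyperplane meets more than $d$ of them. Let each $P_i$ be divided equally among $s$ of these balls, each ball being used by one set. Every ball holds more than a $\mu$ fraction of its set, so it must be met by a hyperplane. Hence at least $ms/d$ hyperplanes are needed. Take the points themselves in general position. Then $R$ hyperplanes contain at most $dR$ points and form at most $2^R$ cells. So $2^R\mu|P_1|+dR\ge|P_1|$, which forces $R\ge\log_2(1/\mu)$ when $|P_1|$ is large enough.
\end{proof}

\section{Hardness of approximating the optimum}
\label{sec:hard}

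Theorem~\ref{thm:split} matches the worst case. In this section we show that one cannot compete with the optimum of each instance. We use sets of two points. Such a set is halved exactly when some hyperplane meets the closed segment between its points. The same is true of $\mu$-splitting for every $\mu\in[1/2,1)$, so a bicriteria relaxation does not help.

\begin{theorem}
\label{thm:hard}
Let $\gamma\in(0,1)$ be fixed. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates the minimum number of hyperplanes that halve $m$ two-point sets in $\R^d$ within a factor of $m^{1-\gamma}$.
\end{theorem}

It was known to be NP-hard to decide whether one hyperplane meets a given family of segments \cite{BBG22}. Our reduction is in the spirit of the hardness proofs for satisfying many linear equations \cite{AK95}. It starts from the result that, for every $\gamma'>0$, it is NP-hard to estimate the chromatic number $\chi$ of a $\nu$-vertex graph within a factor of $\nu^{1-\gamma'}$ \cite{Zuc07}.

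\paragraph{The reduction:}
Let $G=(V,E)$ have $\nu$ vertices and let $t=\ceil{5/\gamma}$. Set
$$m=\nu^t,\qquad d=t\nu+1,\qquad\lambda=\frac1{6m},\qquad\Delta=\frac{\lambda^2}{10d^2}.$$
The coordinates of $\R^d$ are the pairs $(i,v)\in[t]\times V$ and one more coordinate $*$. For a tuple $z=(v_1,\ldots,v_t)\in V^t$ let
$$C_z=\{e_{i,v_i}-e_*:i\in[t]\}\cup\{e_{i,u}:i\in[t],\ uv_i\in E\},\qquad
b_z=\sum_{c\in C_z}r_{z,c}\,c+\frac\lambda{2d}\sum_{a}r'_{z,a}\,e_a.$$
The last sum is over all $d$ coordinates. All the coefficients $r,r'$ are independent and uniform on $\Delta\mathbb Z\cap[-1,1]$. The instance has one set $\{b_z-\lambda e_*,\,b_z+\lambda e_*\}$ for each $z$. Note that $\|b_z\|_1\le3d$.

\begin{lemma}
\label{lem:yes}
$\opt\le\chi^t$.
\end{lemma}
\begin{proof}
Fix an optimal coloring. For color classes $I_1,\ldots,I_t$ let $h=e_*+\sum_i\sum_{v\in I_i}e_{i,v}$. If $z\in I_1\times\cdots\times I_t$, then $h$ is orthogonal to $C_z$, so $|\ip h{b_z}|\le\lambda/2$. Thus the hyperplane $\ip hx=0$ separates the two points of $z$. These $\chi^t$ products cover $V^t$.
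\end{proof}

Write a hyperplane as $\ip hx=h_0$ with $\|h\|_\infty=1$. It meets the segment of $z$ exactly when $|\ip h{b_z}-h_0|\le\lambda|h_*|$. We say that it \emph{owns} $z$ if $|\ip hc|<|h_*|/2$ for all $c\in C_z$.

\begin{lemma}
\label{lem:accident}
For some $s=O(\nu\log\nu)$, with probability at least $0.99$ every hyperplane meets fewer than $s$ segments of tuples that it does not own.
\end{lemma}
\begin{proof}
A hyperplane that meets a segment has $|h_0|\le4d$. Round each entry of $(h,h_0)$ to the nearest multiple of $\Delta$, obtaining $(g,g_0)$. Since $1/\Delta$ is an integer, $\|g\|_\infty=1$. There are $2^{O(\nu\log\nu)}$ possibilities for $(g,g_0)$. If the hyperplane meets the segment of $z$ but does not own $z$, then
\begin{equation}
\label{eq:accident}
|\ip g{b_z}-g_0|\le\lambda|g_*|+5d\Delta\qquad\text{and}\qquad\max_{c\in C_z}|\ip gc|\ge|g_*|/2-3\Delta.
\end{equation}

Fix $(g,g_0)$ and a tuple $z$ that satisfies the second condition, which is not random. View $\ip g{b_z}$ as a linear form in the random variables $r,r'$, and let $\beta$ be the largest absolute value of its coefficients. Then $\beta\ge\lambda/(2d)$, which gives $3\Delta\le\beta$ and $5d\Delta\le\lambda\beta$. The second condition now gives $|g_*|\le4\beta$. Condition on all the variables except one whose coefficient is $\pm\beta$. The first condition confines that variable to an interval of length $10\lambda$, which has probability at most $6\lambda=1/m$.

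Different tuples are independent. So (\ref{eq:accident}) holds for $s$ or more tuples with probability at most $\binom msm^{-s}\le2^{1-s}$. A union bound over $(g,g_0)$ finishes the proof.
\end{proof}

\begin{lemma}
\label{lem:no}
If the event of Lemma~\ref{lem:accident} holds, then $\opt\ge\chi^t/K$, where $K=s(1+\ln\nu)^t$.
\end{lemma}
\begin{proof}
The fractional chromatic number is at least $\chi/(1+\ln\nu)$ \cite{Lov75}. By LP duality there are non-negative vertex weights with at least this total such that each independent set has weight at most $1$. Give each tuple the product of the weights of its vertices.

If a hyperplane owns $z$, then $|h_{i,v_i}|>|h_*|/2$, while $|h_{i,u}|<|h_*|/2$ for each neighbor $u$ of $v_i$. Hence for each $i$ the $i$-th entries of the owned tuples form an independent set. The owned tuples therefore have total weight at most $1$. Any single tuple has weight at most $1$, so each hyperplane meets segments of total weight at most $s$. The total weight of all tuples is at least $(\chi/(1+\ln\nu))^t$.
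\end{proof}

Suppose an algorithm returns $R$ hyperplanes with $\opt\le R\le m^{1-\gamma}\opt$. By the preceding lemmas, with probability at least $0.99$ the number $(KR)^{1/t}$ lies between $\chi$ and $K^{1/t}\nu^{1-\gamma}\chi$. For large $\nu$ we have $K^{1/t}\le\nu^{\gamma/2}$. We have thus estimated $\chi$ within $\nu^{1-\gamma/2}$, which proves Theorem~\ref{thm:hard}.

\section{Concluding Remarks}

In high dimensions, a polynomial-time algorithm can match the Ham-Sandwich bound up to a constant factor, although it cannot approach the optimum of a given instance. The main question left open is the dependence on $\eps$ in Theorem~\ref{thm:ham}. On the moment curve, dimension $O(m\log(1/\eps))$ is enough \cite{AG21}. The same bound for arbitrary points would give exact Ham-Sandwich cuts in dimension $O(m\log n)$. We also do not know whether Theorem~\ref{thm:lll} holds with $k$ close to $1/\eps^2$, or whether it can be derandomized. Finally, the constant in Theorem~\ref{thm:split} is very large. Can $d$ sets in $\R^d$ be halved by two hyperplanes in polynomial time?

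\end{document}
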